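\documentclass[10pt]{article}
\usepackage{fullpage,natbib,algorithm,algorithmic,bm,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{The Critical Temperature of\\ Distributionally Robust Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples each device needs before a network can minimize the
Kullback--Leibler regularized distributionally robust objective with regularization parameter, or
temperature, $\mu$. For losses in $[0,1]$ and $n$ samples per device, the minimax excess risk in the
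limit of many devices equals $\mu$ times the best multiplicative error, on the logarithmic scale,
of a degree-$n$ polynomial approximation to $e^{x/\mu}$. This quantity has a phase transition at
$\mu=1/(2n)$. If $n\to\infty$ and $2\mu n\to a<1$, it tends to $\sqrt{1-a}-a\artanh\sqrt{1-a}$, and
the same limit holds for convex losses. If $a>1$, it vanishes exponentially at an explicit rate,
which convexity doubles. The exponential weight of Distributionally Robust Decentralized SGD
(DR-DSGD) leaves a constant error on both sides of the transition. For convex losses, replacing it
by signed leave-one-out weights attains the optimal limit and exponent over any connected graph,
with the same messages. The same threshold governs the unregularized problem on a fixed network of
$K$ devices. As the mini-batch size $B$ grows, the smallest worst-device gap of any reweighting rule
is $(1+o(1))\Lambda/(2B)$, where $\Lambda e^{\Lambda+1}=K-1$. Nonnegative weights lose a factor of
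two, and DR-DSGD has gap $\Omega(\sqrt{\Lambda/B})$ for every $\mu$.
\end{abstract}

\section{Introduction}
A model trained on the average loss of a network can serve some devices badly. Agnostic federated
learning therefore minimizes the largest of the local risks $f_1,\dots,f_K$ \citep{mohri}.
\citet{drdsgd} observed that a Kullback--Leibler (KL) penalty on the device weights makes this goal
compatible with plain gossip. The penalized problem has the same minimizers as
$\frac1K\sum_i e^{f_i/\mu}$, which is a sum of local terms. In their algorithm, DR-DSGD, each device
multiplies its stochastic gradient by the exponential of its scaled mini-batch loss, and only
models are exchanged.

Robustness increases as $\mu$ decreases, but the rate proved for DR-DSGD requires $\mu\ge1$, and
its bound diverges as $\mu\to0$. One cause is that the exponential of an empirical loss is a biased
estimate of the exponential of the risk. This could be a defect of the particular weight. It could
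also be a limit of the data, because a device cannot enlarge its mini-batch beyond the samples it
owns. We therefore ask:
\begin{quote}
\emph{What is the smallest $\mu$ that a given number of local samples can support, if the
exponential weight may be replaced by anything?}
\end{quote}
The answer is $1/(2n)$. For fixed $a>1$, a large enough network can solve the problem with
$\mu=a/(2n)$ up to an error exponentially small in $n$, although each device knows its own risk
only to within about $n^{-1/2}$. For fixed $a<1$, a constant error remains as the network grows.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We compute the \textbf{exact minimax excess risk} in the limit of many devices, for every $n$
and $\mu$ (Theorem~\ref{thm:exact}). The lower bound covers all algorithms, including those that
collect the raw data.
\item We locate a \textbf{phase transition} at $2\mu n=1$. We find the limiting error below it and
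the error exponent above it, for both general and convex losses (Corollary~\ref{cor:phase}).
\item We give a \textbf{decentralized algorithm} that attains this limit and exponent for convex
losses (Theorems~\ref{thm:alg} and~\ref{thm:cvx}). For fixed $\mu$, it reaches the pooled rate
$1/\sqrt{Kn}$ with $(\frac14+o(1))\log K/\log\log K$ samples per device, and the constant $\frac14$
is optimal (Corollary~\ref{cor:pooled}).
\item For a fixed number of devices, we find the \textbf{best worst-device guarantee} of any
mini-batch reweighting rule, including its leading constant (Theorem~\ref{thm:rules}). Attaining it
requires negative weights.
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} formalizes the question.
Section~\ref{sec:sol} constructs the new weights. Section~\ref{sec:an} states the results,
Section~\ref{sec:num} illustrates them and lists their limitations, and Section~\ref{sec:con}
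concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:rel}
\paragraph{Robust Federated and Decentralized Learning.}
The KL-regularized objective is also known as the tilted risk \citep{term}. Server-based methods
for it were developed by \citet{feddro} and \citet{guo}. Over graphs, \citet{zecchin} treat general
strongly concave regularizers, and \citet{bai} solve the unregularized convex problem at the rate
$\sqrt{(\log K)/T}$ by also exchanging dual information. These guarantees apply to the population
risks when each device can keep drawing fresh samples. They do not say what is achievable when
local datasets are small.

\paragraph{Bias in Nested Expectations.}
Our problem is related to conditional stochastic optimization, with devices as outer samples.
For a smooth outer function, the plug-in objective has bias $\mathcal O(1/n)$ \citep{hu20}, which
extrapolation of fixed order $k$ reduces to $\mathcal O(n^{-k})$ \citep{he}. Unbiased estimates of
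an exponential are classical, but use an unbounded number of samples \citep{bhanot}. In
reinforcement learning, \citet{davis} show that leave-one-out weights optimize a polynomial of the
success probability, and use Bernstein polynomials to approach a target at the rate $1/B$. Our
weights have this leave-one-out form. We determine which polynomial to use and prove matching
lower bounds.

\paragraph{Polynomial Approximation and Moment Matching.}
Estimating a polynomial of a mean without bias goes back to \citet{halmos}. Pairing such estimators
with moment-matching priors is a standard method \citep{lepski,wu}, and we follow it. The closest
statistical results are those of \citet{tian} and \citet{vinayak}. They recover the distribution of
the biases of many coins from $n$ tosses each, with optimal Wasserstein error $\Theta(1/n)$. The
logarithm in our objective calls for relative approximation instead. For small absolute error,
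\citet{aggarwal} show that $e^{cx}$ on $[0,1]$ needs degree about $1.117c$. Their result would give
a sufficient sample size of the right order, but not the threshold. The relation
$c=2\cdot\text{degree}$ is familiar in weighted approximation as the Mhaskar--Rakhmanov--Saff
number of the Laguerre weight \citep{mhaskar,saff}, and we do not claim it as a new fact about
polynomials. We prove the non-asymptotic estimates that we need directly.

\section{Notations \& Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $c=1/\mu$ and $[K]=\{1,\dots,K\}$. The set of real polynomials of degree at most $m$ is
$\mathcal P_m$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the projection
onto a convex set $\cC$ is $\Pi_\cC$, and $\bm J=\frac1K\bm1\bm1^T$. The Bessel function of order
$N$ is $\mathsf J_N(b)=\frac1{2\pi}\int_0^{2\pi}\cos(N\phi-b\sin\phi)\,d\phi$.

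\subsection{Problem Formulation}
Device $i\in[K]$ has an unknown distribution $\mathcal D_i$ and risk
$f_i(\bt)=\E_{\xi\sim\mathcal D_i}\ell(\bt,\xi)$, where $\bt\in\cC\subset\mathbb R^d$. The objective
of \citet{drdsgd} is
\begin{align}
R(\bt)=\max_{\bm\lambda}\sum_{i=1}^K\big(\lambda_if_i(\bt)-\mu\lambda_i\log(K\lambda_i)\big)
=\mu\log F(\bt),\qquad F(\bt)=\frac1K\sum_{i=1}^Ke^{f_i(\bt)/\mu},
\end{align}
where $\bm\lambda$ ranges over the simplex. Let $\bt^*$ be a minimizer, with values $R^*$ and $F^*$.
Device $i$ stores $n$ samples $\xi_{i1},\dots,\xi_{in}$ from $\mathcal D_i$, and all samples are
independent. The minimax excess risk and its \emph{floor} are
\begin{align}
\cE_K(\ell;n,\mu)=\inf_{\hat\bt}\sup_{\mathcal D_1,\dots,\mathcal D_K}\E\big[R(\hat\bt)-R^*\big],
\qquad
\cE(n,\mu)=\sup_{\ell}\limsup_{K\to\infty}\cE_K(\ell;n,\mu).
\end{align}
Here $\hat\bt$ is any randomized function of all the data. The last supremum is over all losses and
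domains that satisfy Assumptions 1 and 2 of Section~\ref{sec:an} with some finite constants.
Restricting it to losses that are convex in $\bt$ defines $\cE^{\rm cvx}(n,\mu)$.

We also study the family of updates to which DR-DSGD belongs. A \emph{reweighting rule} is a
bounded measurable map $h:[0,1]^B\to\mathbb R^B$. Given $B$ independent samples from
$\mathcal D_i$, it produces the direction
\begin{align}\label{eq:rule}
\bm u_i(\bt)=\frac1B\sum_{j=1}^Bh_j(\bm z)\nabla\ell(\bt,\xi_j),\qquad z_j=\ell(\bt,\xi_j).
\end{align}
Decentralized SGD has $h_j=1$, and DR-DSGD has $h_j=c\exp(\frac cB\sum_kz_k)$. We call $\bt$ a
\emph{rest point} if $\langle\sum_i\E\bm u_i(\bt),\bt'-\bt\rangle\ge0$ for all $\bt'\in\cC$. These
are the fixed points of the projected step along the expected network-average direction. The
\emph{worst-device gap} of the rule is
\begin{align}
\Gamma_K(h)=\sup\Big\{\max_if_i(\bt)-\min_{\bt'\in\cC}\max_if_i(\bt')\Big\},
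\end{align}
where the supremum is over convex losses as above, all distributions, and all rest points $\bt$.

\section{Proposed Solution}\label{sec:sol}
When losses are binary, the expectation of any function of $m$ of them is a polynomial of degree at
most $m$ in their mean. We therefore choose that polynomial first. Multiplying all weights by a
constant changes no minimizer, so the relevant error is multiplicative:
\begin{align}\label{eq:omega}
\omega_m(c)=\min\big\{\omega:\ \text{some }p\in\mathcal P_m\text{ satisfies }
e^{cx}\le p(x)\le e^{cx+\omega}\text{ on }[0,1]\big\}.
\end{align}
We have $0<\omega_m(c)\le c$, and the chord of $e^{cx}$ shows that $\omega_m(c)<c$ for $m\ge1$. The
error is non-increasing in $m$ and, by rescaling $x$, non-decreasing in $c$. We write $\omega_m$ for
$\omega_m(1/\mu)$.

Let $p_m(x)=\sum_ka_kx^k$ attain \eqref{eq:omega}. It depends only on $m$ and $\mu$, so it can be
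computed before training. Define
\begin{align}\label{eq:polar}
P_m(z_1,\dots,z_m)=\sum_{k=0}^ma_k\binom mk^{-1}\sum_{S\subseteq[m],\,|S|=k}\ \prod_{j\in S}z_j .
\end{align}
If the $z_j$ are independent with mean $x$, then $\E P_m(\bm z)=p_m(x)$.
Algorithm~\ref{alg} weights each sample gradient by $P_{B-1}$ evaluated at the \emph{other} losses in
the mini-batch. Each weight is independent of the gradient that it multiplies, so for fixed $\bt$,
\begin{align}\label{eq:mean}
\E\bm u_i(\bt)=p_{B-1}(f_i(\bt))\nabla f_i(\bt).
\end{align}
Individual weights can be negative, although their mean is positive.

\begin{algorithm}[h]
\caption{\textsc{Decentralized SGD with Leave-One-Out Polynomial Weights}}\label{alg}
\begin{algorithmic}[1]
\STATE All devices start from the same point of $\cC$
\FOR{$t=0,\dots,T-1$, at every device $i$}
\STATE Take a mini-batch $\xi_1,\dots,\xi_B$ and set $z_j:=\ell(\bt_i^t,\xi_j)$
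\STATE $\bm u_i^t:=\frac1B\sum_{j=1}^BP_{B-1}\big((z_k)_{k\ne j}\big)\nabla\ell(\bt_i^t,\xi_j)$
\STATE $\bt_i^{t+\frac12}:=\Pi_\cC(\bt_i^t-\eta\bm u_i^t)$
\STATE Exchange models with the neighbors and set $\bt_i^{t+1}:=\sum_jW_{ij}\bt_j^{t+\frac12}$
\ENDFOR
\STATE Device $i$ returns $\hat\bt_i:=\frac1T\sum_{t=0}^{T-1}\bt_i^t$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis \& Lower Bounds}\label{sec:an}
We work under three assumptions.\\
\textbf{Assumption 1. (Boundedness)} The set $\cC$ is compact and convex with diameter at most $D$,
and $0\le\ell\le1$.\\
\textbf{Assumption 2. (Smoothness)} For every $\xi$, the gradient $\nabla\ell(\cdot,\xi)$ is
$L$-Lipschitz and has norm at most $G$.\\
\textbf{Assumption 3. (Spectral Norm)} The mixing matrix $\bm W$ is symmetric and doubly stochastic,
and $\rho=\|\bm W^T\bm W-\bm J\|<1$ in spectral norm.

For losses in $[0,M]$, rescaling replaces $\mu$ by $\mu/M$. The letter $C$ denotes constants that
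depend only on $d,D,G,L$, and $H=4e^{12/\mu}$. The results involve the functions
\begin{align}
\delta(a)&=\sqrt{1-a}-a\artanh\sqrt{1-a}\quad(0<a\le1),\qquad\delta(a)=0\quad(a>1),\\
I(a)&=\arcosh a-\sqrt{1-a^{-2}}\quad(a\ge1).
\end{align}
We begin with the properties of problem \eqref{eq:omega}.

\begin{lemma}\label{lem:approx}
Let $c>0$, $m\ge0$ and $N=m+1$.
\begin{itemize}
\item[(a)] There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same moments up to order
$m$ such that the integrals $M_k=\int e^{cx}d\nu_k$ satisfy $M_1=e^{\omega_m(c)}M_0$.
\item[(b)] If $2N>c$, then $\mathsf J_N(c/2)\le\tanh(\omega_m(c)/2)\le e^{-NI(2N/c)}$.
\item[(c)] If $m\ge1$ and $c\ge1$, then
$c\,\delta(2m/c)\le\omega_m(c)\le c\,\delta(2m/c)+3\log(ec)$.
\item[(d)] The coefficients of $p_m$ satisfy $\sum_k2^k|a_k|\le2e^{12c}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:approx}.\end{proof}

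Our first theorem identifies the floor.

\begin{theorem}\label{thm:exact}
For all $n\ge1$ and $\mu>0$,
\begin{align}
\cE(n,\mu)=\mu\,\omega_n(1/\mu).
\end{align}
More precisely, every loss has $\cE_K(\ell;n,\mu)\le\mu\omega_n+C\mu H/\sqrt{Kn}$. For every integer
$A\ge2$ there is a loss $\ell_A$ in dimension one with
$\cE_K(\ell_A;n,\mu)\ge(1-1/A)\mu\omega_n-A\mu e^{1/\mu}/\sqrt K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

The upper bound in Theorem~\ref{thm:exact} uses a global minimization. For convex losses,
Algorithm~\ref{alg} suffices, and its error is quadratic in $\omega$.

\begin{theorem}\label{thm:alg}
Let $\ell$ be convex. Run Algorithm~\ref{alg} with $\eta=H^{-1}\sqrt{(1-\sqrt\rho)/T}$, using the
stored samples as the mini-batch in every round, so that $B=n$. Then
\begin{align}
\frac1K\sum_{i=1}^K\E R(\hat\bt_i)-R^*\le
\mu\min\Big\{\omega_{B-1},\frac{\omega_{B-1}^2}8\Big\}
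+\frac{CH}{\sqrt{(1-\sqrt\rho)T}}+\frac{CH}{\sqrt{Kn}} .
\end{align}
With fresh mini-batches of any size $B$, the bound holds without its last term.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}. The argument does not require the polynomial surrogate to be convex.
\end{proof}

\begin{theorem}\label{thm:cvx}
For $n\ge2$ and $c'=c-\omega_{n-1}(c)$,
\begin{align}\label{eq:cvx1}
\mu\log\cosh\frac{\omega_{n-1}(c')}2\le\cE^{\rm cvx}(n,\mu)\le\frac\mu8\,\omega_{n-1}(c)^2 .
\end{align}
For $\mu\le1$, we also have $\cE^{\rm cvx}(n,\mu)\ge\mu\omega_n-\mu\log(2e/\mu)$. Both lower bounds
hold for affine losses.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cvx}.\end{proof}

Together with Lemma~\ref{lem:approx}, these theorems answer our question.

\begin{corollary}\label{cor:phase}
Let $n\to\infty$ and $2\mu n\to a\in(0,\infty)$. Then $\cE(n,\mu)$ and $\cE^{\rm cvx}(n,\mu)$ both
tend to $\delta(a)$, which is positive exactly when $a<1$. If $a>1$, then
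\begin{align}
\cE(n,\mu)=e^{-nI(a)+o(n)},\qquad\cE^{\rm cvx}(n,\mu)=e^{-2nI(a)+o(n)} .
\end{align}
If $a=1$, then $\cE(n,\mu)/\mu$ tends to $0$ when $\mu^{1/3}(n-\frac1{2\mu})\to+\infty$, and to
$\infty$ when $\mu^{1/3}(n-\frac1{2\mu})\to-\infty$.
\end{corollary}

The next corollary treats fixed $\mu$, which includes the range $\mu\ge1$ of \citet{drdsgd}. It says
when the network learns at the same rate as one device holding all $Kn$ samples.

\begin{corollary}\label{cor:pooled}
Fix $\mu>0$. Then $\cE(n,\mu)=n^{-(1+o(1))n}$ and $\cE^{\rm cvx}(n,\mu)=n^{-(2+o(1))n}$. Let
$\alpha=\frac12$ for general losses and $\alpha=\frac14$ for convex losses, fix
$0<\epsilon<\alpha$, and let $K\to\infty$. If $n\ge(\alpha+\epsilon)\log K/\log\log K$, every loss in
the class has $\cE_K=\mathcal O(1/\sqrt{Kn})$. If $n\le(\alpha-\epsilon)\log K/\log\log K$, some loss
in the class has $\cE_K\ge K^{-1/2+\epsilon-o(1)}$.
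\end{corollary}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{proof}

The exponential weight does not benefit from the transition.

\begin{proposition}\label{prop:plug}
For all $\mu$ and $B$ there is an affine loss, with identical devices, on which the unique rest
point of DR-DSGD has excess risk $\frac14\tanh\frac1{4\mu B}$. With $n=B$ stored samples, the
minimizers of the plug-in objective $\frac1K\sum_i\exp(\frac cn\sum_j\ell(\bt,\xi_{ij}))$ converge
almost surely to that point as $K\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

Finally, we turn to the unregularized problem. The following result holds for networks of any size.

\begin{theorem}\label{thm:rules}
Let $K,B\ge2$, and let $\Lambda$ solve $\Lambda e^{\Lambda+1}=K-1$, so that $\Lambda>\frac14$ and
$\Lambda\sim\log K$ for large $K$.
\begin{itemize}
\item[(a)] Every reweighting rule has $\Gamma_K\ge\Lambda/(2B+3\Lambda+3)$. The rule of
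Algorithm~\ref{alg} has $\Gamma_K\le\mu(\Lambda+\omega_{B-1})$. For $2\mu B=1+B^{-1/2}$, this bound is
$(1+o(1))\Lambda/(2B)$ as $B\to\infty$, uniformly in $K$.
\item[(b)] Every nonnegative rule has $\Gamma_K\ge\Lambda/(B+3\Lambda+3)$. The product rule
$h_j=\prod_{k\ne j}z_k$ has $\Gamma_K\le\Lambda/(B-1)$.
\item[(c)] For every $\mu>0$, the rule of DR-DSGD has $\Gamma_K\ge\frac14\tanh\sqrt{\Lambda/B}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

Thus, for fixed $K$, it is asymptotically optimal to run just above the critical temperature
$1/(2B)$. The product rule gives an unbiased gradient of the $q$-FFL objective of \citet{qffl} with
$q=B-1$, and part (b) shows that it is asymptotically optimal among nonnegative rules.

\section{Numerical Illustration}\label{sec:num}
\subsection{Values of the Bounds}
The following numbers are evaluations of our bounds, not simulations. Take $\mu=0.1$, so that the
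critical sample size is $n=5$. The floor is at least $0.36$ for $n=2$ and at least $0.18$ for $n=3$.
It is at most $6\cdot10^{-4}$ for $n=10$ and at most $10^{-11}$ for $n=20$. At these last two sizes,
Proposition~\ref{prop:plug} gives DR-DSGD errors above $0.06$ and $0.03$. Its worst-case error falls
to $6\cdot10^{-4}$ only if $n>1000$.

\subsection{Limitations}
\begin{itemize}
\item \textbf{Size of the network:} The constant $H$ is exponential in $1/\mu$, so the floor is
reached only by very large networks when $\mu$ is small. This cannot be avoided.
Appendix~\ref{app:props} shows that for $2\mu n=a>1$ and $K=\lceil16e^{n/(4a^2)}\rceil$, we still have
$\cE_K(\ell_2;n,\mu)\ge\frac38(\frac1{8a}-3\mu)$. We do not determine the best exponent, nor the
optimal number of rounds.
\item \textbf{Scope of Theorem~\ref{thm:rules}:} It concerns the rest points of a fixed rule. With
unlimited fresh samples, methods that keep a state can drive the gap to zero \citep{bai}.
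Theorems~\ref{thm:exact} and~\ref{thm:cvx} place no restriction on the algorithm.
\item \textbf{Range of the loss:} The weights require a known bound on the loss.
\end{itemize}

\section{Conclusion}\label{sec:con}
With $n$ samples per device, KL-regularized robust learning has critical temperature $1/(2n)$. Below
it, a constant error persists for every algorithm as the network grows. Above it, the error of
DR-DSGD is caused by its exponential weight, and for convex losses a local change of that weight
makes the limiting error exponentially small.

\section*{Broader Impact Statement}
Lowering $\mu$ is often treated as a way to protect poorly served devices. Our results show that the
size of the local datasets limits the protection that can be guaranteed. A fairness claim based on
$\mu$ should therefore also report the number of samples per device.

\appendix
\section{Appendix}
\subsection{Basic inequalities}
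\paragraph{Restricted range.}
Let $q\in\mathcal P_m$ with $m\ge1$, let $s\ge0$, and put $t=m(1+\cosh s)$. Then
\begin{align}\label{eq:range}
|q(t)|e^{-t}\le e^{-m(\sinh s-s)}\max_{0\le t'\le2m}|q(t')|e^{-t'} .
\end{align}
This is a classical type of estimate \citep{mhaskar}. To prove it, consider the entire function
$z^me^{-m(1+z)}q\big(m+\frac m2(z+z^{-1})\big)$. On the unit circle its modulus is $|q(t')|e^{-t'}$
with $t'=m(1+\operatorname{Re}z)$. At $z=e^{-s}$ its modulus is $|q(t)|e^{-t}e^{m(\sinh s-s)}$. The
maximum principle gives \eqref{eq:range}.

\paragraph{Uniform deviations.}
For a function on $\cC$, let $\|\cdot\|_{\rm BL}$ be its supremum norm plus its Lipschitz constant.
This norm is submultiplicative. Suppose a random function $Z$ depends on $N$ independent variables,
and replacing any one of them changes $Z$ by at most $\beta/N$ in this norm. Then
\begin{align}\label{eq:dev}
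\E\sup_{\bt\in\cC}|Z(\bt)-\E Z(\bt)|\le C\beta/\sqrt N .
\end{align}
Indeed, by McDiarmid's inequality, $Z-\E Z$ is sub-Gaussian with scale $\beta/\sqrt N$ at each point,
and its increments are sub-Gaussian with scale $\beta\|\bt-\bt'\|/\sqrt N$. Dudley's entropy bound,
with covering numbers at most $(1+2D/r)^d$ at radius $r$, gives \eqref{eq:dev} \citep{blm}.

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Write $\omega=\omega_m(c)$ and $E=\min_{p\in\mathcal P_m}\max_{[0,1]}|1-p(x)e^{-cx}|<1$. Rescaling
$p$ by a constant shows that $e^\omega=(1+E)/(1-E)$, that is, $E=\tanh(\omega/2)$. By the
Hahn--Banach and Riesz theorems, there is a signed measure $\tau$ on $[0,1]$ of total variation one
such that
\begin{align}\label{eq:dual}
\tau([0,1])=E,\qquad\int x^ke^{-cx}d\tau(x)=0\quad(0\le k\le m).
\end{align}

\paragraph{Part (a).}
By \eqref{eq:dual}, the measures $e^{-cx}\tau^+$ and $e^{-cx}\tau^-$ have the same nonzero mass and
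the same moments up to order $m$. Normalize them to obtain $\nu_1$ and $\nu_0$. The masses of
$\tau^\pm$ are $(1\pm E)/2$, so $M_1/M_0=e^\omega$.

\paragraph{Part (b).}
Put $b=c/2$. Let $z=e^{\mathrm i\phi}$ and $x=(1+\cos\phi)/2$. For $p\in\mathcal P_m$,
\[
p(x)e^{-cx}\cos(N\phi-b\sin\phi)=e^{-b}\operatorname{Re}\big[p(x)z^Ne^{-bz}\big].
\]
The bracket contains only positive powers of $z$, so its mean over the circle is zero. Hence
$\mathsf J_N(b)$ is the mean of $(1-p(x)e^{-cx})\cos(N\phi-b\sin\phi)$, and $\mathsf J_N(b)\le E$.

For the upper bound, let $g(\zeta)=\int e^{\zeta(2x-1)}d\tau(x)$. This entire function satisfies
$g(0)=E$ and $|g(\zeta)|\le e^{|\operatorname{Re}\zeta|}$. By \eqref{eq:dual} it vanishes to order at
least $N$ at $-b$. Write the even function $g(\zeta)g(-\zeta)$ as $Q(\zeta^2)$. Then $Q$ is entire and
vanishes to order at least $N$ at $b^2$. Choose $s>0$ with $b\cosh s=N$, and put $k=b\sinh s$. If
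$\zeta^2=u^2-k^2$, then
\[
2(\operatorname{Re}\zeta)^2=|\zeta^2|+\operatorname{Re}\zeta^2\le|u^2|+\operatorname{Re}u^2
=2(\operatorname{Re}u)^2 .
\]
Therefore $\Phi(u)=e^{-2u}Q(u^2-k^2)$ has modulus at most one on the half-plane
$\operatorname{Re}u>0$. It vanishes to order at least $N$ at $u=N$, because $N^2-k^2=b^2$. The
Schwarz lemma for the half-plane gives
\[
e^{-2k}E^2=|\Phi(k)|\le\Big(\frac{N-k}{N+k}\Big)^N=e^{-2Ns}.
\]
Since $k=N\tanh s$, we obtain $E\le e^{-N(s-\tanh s)}=e^{-NI(N/b)}$.

\paragraph{Part (c).}
Put $a=2m/c$. The lower bound is trivial for $a\ge1$. For $a<1$, apply \eqref{eq:range} to
$q(t)=p_m(t/c)$ at $t=c$, where $\tanh(s/2)=\sqrt{1-a}$. This gives
$\omega\ge m(\sinh s-s)=c\,\delta(a)$.

For the upper bound, let $r=\lfloor\min\{m/2,c/4\}\rfloor$ and $q=\sum_{k=0}^r\mathsf L_k^2$, where
$\mathsf L_k$ are the Laguerre polynomials. They satisfy $\mathsf L_k(0)=1$ and
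$\mathsf L_k'=-\sum_{j<k}\mathsf L_j$. Hence $q(0)=r+1$ and
$(e^{-t}q)'=-e^{-t}(\sum_{k\le r}\mathsf L_k)^2\le0$. Using the polynomial $e^cq(cx)/q(c)$ in
\eqref{eq:omega}, we get
\begin{align}\label{eq:lag}
\omega\le\log(r+1)+c-\log q(c).
\end{align}
It remains to bound $q(c)$ from below. Let $s(t)=\arcosh(\frac c{2t}-1)$ for $0<t\le c/4$, and
$s(t)=0$ for larger $t$. This function is non-increasing. Since $\delta'(a)=-\artanh\sqrt{1-a}$ on
$(0,1)$, we have $s(t)=-2\delta'(4t/c)$, and so $2\int_0^ts=c-c\,\delta(4t/c)$.

The numbers $u_k=(-1)^k\mathsf L_k(c)$ satisfy $u_0=1$ and
$ku_k=(c-2k+1)u_{k-1}-(k-1)u_{k-2}$. We claim that $u_k\ge e^{s(k)}u_{k-1}>0$ for $1\le k\le r$. By
the definition of $s$, we have $ke^{s(k)}=c-2k-ke^{-s(k)}$. The case $k=1$ follows from $u_1=c-1$.
For $k\ge2$, induction gives
\[
k\,u_k/u_{k-1}\ge c-2k+1-(k-1)e^{-s(k-1)}\ge c-2k-ke^{-s(k)}=ke^{s(k)} .
\]
Now $q(c)\ge u_r^2$, $4(r+1)/c\ge\min\{a,1\}$, and $s(t)\le\log(c/t)$ on $(0,1]$. Therefore
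\[
\log q(c)\ge2\sum_{k=1}^rs(k)\ge2\int_0^{r+1}s-2\int_0^1s\ge c-c\,\delta(a)-2\log(ec).
\]
Insert this in \eqref{eq:lag} and use $r+1\le ec$.

\paragraph{Part (d).}
Let $S$ be the degree-$m$ Taylor polynomial of $e^{cx}$ at zero, and let $\epsilon=c^N/N!$. On $[0,1]$
we have $0\le e^{cx}-S(x)\le\epsilon e^{cx}$. If $\epsilon\le\frac12$, using $S/(1-\epsilon)$ in
\eqref{eq:omega} gives $e^\omega-1\le2\epsilon$. Otherwise $e^\omega-1\le e^c\le2\epsilon e^c$. In
both cases $|p_m-S|\le3\epsilon e^{2c}$ on $[0,1]$.

For $q\in\mathcal P_m$, V.~A.~Markov's inequality gives
$|q^{(k)}(0)|\le2^k\mathsf T_m^{(k)}(1)\max_{[0,1]}|q|$, where $\mathsf T_m$ is the Chebyshev
polynomial \citep{rivlin}. Hence
$\sum_k2^k|q^{(k)}(0)|/k!\le\mathsf T_m(5)\max|q|\le10^m\max|q|$. Apply this to $q=p_m-S$. Since
$10^m\epsilon\le e^{10c}/10$, we get $\sum_k2^k|a_k|\le e^{2c}+\frac3{10}e^{12c}\le2e^{12c}$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
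\paragraph{Upper bound.}
The function $P_m$ is affine in each variable. A uniformly random $k$-subset of $[m]$ contains one
given index with probability $k/m$, and two given indices with probability at most $k^2/m^2$. Since
$k^2\le2^{k+1}$, Lemma~\ref{lem:approx}(d) gives, on $[0,1]^m$,
\begin{align}\label{eq:Pbounds}
|P_m|\le H,\qquad|\partial_jP_m|\le H/m,\qquad|\partial_j\partial_lP_m|\le H/m^2 .
\end{align}
Let $\hat\bt$ minimize $Z(\bt)=\frac1K\sum_iP_n(\ell(\bt,\xi_{i1}),\dots,\ell(\bt,\xi_{in}))$. We have
$\E Z=\frac1K\sum_ip_n(f_i)$, so $F\le\E Z\le e^{\omega_n}F$. Replacing $\xi_{ij}$ by $\xi'$ changes
$Z$ by $\frac1K\partial_jP_n\cdot(\ell(\cdot,\xi')-\ell(\cdot,\xi_{ij}))$, whose BL norm is at most
$CH/(Kn)$ by \eqref{eq:Pbounds}. By \eqref{eq:dev}, $V=\sup|Z-\E Z|$ satisfies
$\E V\le CH/\sqrt{Kn}$. Finally, $F(\hat\bt)\le e^{\omega_n}F^*+2V$ and $F^*\ge1$, so
$R(\hat\bt)-R^*\le\mu\omega_n+2\mu V$.

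\paragraph{Lower bound.}
Let $\cC=[0,A]$ and $\xi\in\{0,1\}^A$, and define
\[
\ell_A(\theta,\xi)=1-(1-\xi_j)\sin^2(\pi\theta)\qquad\text{for }\theta\in[j-1,j].
\]
This loss satisfies Assumptions 1 and 2. Take $\nu_0,\nu_1$ from Lemma~\ref{lem:approx}(a) with
$m=n$. Draw $j^*$ uniformly from $[A]$. Then draw independent $x_{ij}$, from $\nu_0$ if $j=j^*$ and
from $\nu_1$ otherwise. Let $\mathcal D_i$ have independent Bernoulli coordinates with means
$x_{ij}$. Given $j^*$, the probability of a dataset is a product of integrals
$\int x^k(1-x)^{n-k}d\nu$, and these agree for $\nu_0$ and $\nu_1$. So the data are independent of
$j^*$.

Put $R_j=\mu\log\frac1K\sum_ie^{cx_{ij}}$. The minimum of $R$ on $[j-1,j]$ is $R_j$. The logarithm is
$1$-Lipschitz on $[1,\infty)$. Hence the expected distance from $R_j$ to $\mu\log M_0$ (for $j=j^*$)
or to $\mu\log M_1$ (for $j\ne j^*$) is at most $\mu e^c/\sqrt K$. For any estimator, let $\hat\jmath$
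index the first interval that contains $\hat\theta$. Then $\hat\jmath\ne j^*$ with probability
$1-1/A$, and
\[
\E[R(\hat\theta)-R^*]\ge\E[R_{\hat\jmath}-R_{j^*}]\ge(1-1/A)\mu\omega_n-A\mu e^c/\sqrt K .
\]
The supremum over distributions is at least this average. Let $K\to\infty$ and then $A\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Write $\omega=\omega_{B-1}$ and $p=p_{B-1}$, and set
\[
\gamma=\frac\omega{1-e^{-\omega}}\in[1,1+\omega],\qquad\kappa=\gamma-1-\log\gamma\ge0 .
\]
The same quantity $\kappa$ arises for bounded-range mechanisms in differential privacy \citep{dong}.
Clearly $\kappa\le\omega$. With $y=\omega/2$, we also have
$\kappa=(y\coth y-1)+\log\frac{\sinh y}y\le\frac{y^2}3+\frac{y^2}6=\frac{\omega^2}8$.

\paragraph{A scalar inequality.}
For $r\in[1,e^\omega]$ and $v\in\mathbb R$,
\[
rv+e^{\gamma-1-v}\ge r(\gamma-\log r)\ge\gamma .
\]
The first step minimizes over $v$. The second holds because the middle expression is concave in $r$
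and equals $\gamma$ at both endpoints. For $x,x'\in[0,1]$, take $r=p(x)e^{-cx}$ and $v=c(x-x')$, and
multiply by $\mu e^{cx}$. This gives $p(x)(x-x')\ge\mu\gamma(e^{cx}-e^\kappa e^{cx'})$.

For a mini-batch $S$ at device $i$, let $\psi(\bt;S)=\langle\bm u_i(\bt),\bt-\bt^*\rangle$. By
\eqref{eq:mean}, convexity of $f_i$ and positivity of $p$, the network average of its expectation
satisfies
\begin{align}\label{eq:minty}
\Psi(\bt):=\frac1K\sum_ip(f_i(\bt))\langle\nabla f_i(\bt),\bt-\bt^*\rangle
\ge\mu\gamma\big(F(\bt)-e^\kappa F^*\big).
\end{align}

\paragraph{Consensus and descent.}
This step is the usual analysis of projected gossip methods \citep{nedic}. By \eqref{eq:Pbounds},
$\|\bm u_i^t\|\le HG$ and $\|\psi(\cdot;S)\|_{\rm BL}\le CH$. Let $\bt^t$ be the matrix with columns
$\bt_i^t$, and let $\bar\bt^t$ be their mean. Then $\bt^{t+1}=(\bt^t+\bm Y^t)\bm W$ with
$\|\bm Y^t\|_F\le\eta HG\sqrt K$. Since $\|\bm W^k-\bm J\|\le\rho^{k/2}$ and the initial models agree,
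\begin{align}\label{eq:cons}
\frac1K\sum_i\|\bt_i^t-\bar\bt^t\|\le\frac{\|\bt^t(\bm I-\bm J)\|_F}{\sqrt K}
\le\frac{\eta HG}{1-\sqrt\rho}=G\epsilon_T,\qquad\epsilon_T=\frac1{\sqrt{(1-\sqrt\rho)T}} .
\end{align}
Neither projection nor mixing increases $\sum_i\|\bt_i-\bt^*\|^2$. Let $S_i^t$ be the mini-batch of
device $i$ in round $t$. Expanding the square in the gradient step and telescoping gives
\[
\frac1{KT}\sum_{t,i}\psi(\bt_i^t;S_i^t)\le\frac{D^2}{2\eta T}+\frac{\eta H^2G^2}2\le CH\epsilon_T .
\]
By \eqref{eq:cons}, the same bound holds with $\bar\bt^t$ in place of $\bt_i^t$ and a larger $C$.

\paragraph{From samples to risks.}
With fresh mini-batches, $\frac1K\sum_i\psi(\bar\bt^t;S_i^t)$ has conditional expectation
$\Psi(\bar\bt^t)$. With stored samples, $S_i^t=S_i$, and we apply \eqref{eq:dev} to
$Z=\frac1K\sum_i\psi(\cdot;S_i)$. Replacing one sample changes its own summand in $\psi$ by at most
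$CH/n$ in BL norm. By \eqref{eq:Pbounds}, it changes each of the other $n-1$ summands by at most
$CH/(n(n-1))$. Hence $\E\sup|Z-\Psi|\le CH/\sqrt{Kn}$. In both cases
$\frac1T\sum_t\E\Psi(\bar\bt^t)\le\epsilon$, where $\epsilon=CH\epsilon_T$ for fresh samples and
$\epsilon=CH(\epsilon_T+1/\sqrt{Kn})$ for stored samples.

Let $\tilde\bt=\frac1T\sum_t\bar\bt^t$. Convexity of $F$ and \eqref{eq:minty} give
$\E F(\tilde\bt)\le e^\kappa F^*+\epsilon/\mu$. By Jensen's inequality and $F^*\ge1$, we get
$\E R(\tilde\bt)\le R^*+\mu\kappa+\epsilon$. Finally, $R$ is $G$-Lipschitz, and
$\frac1K\sum_i\|\hat\bt_i-\tilde\bt\|\le G\epsilon_T$ by \eqref{eq:cons}.\qed

\subsection{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}
The upper bound follows from Theorem~\ref{thm:alg} with $T\to\infty$. In each lower bound we draw a
hidden variable and then draw the devices independently. Let $\bar F$ be the expectation of $F$ given
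the hidden variable. By \eqref{eq:dev}, applied to the $K$ devices,
$\E\sup|R-\mu\log\bar F|=\mathcal O(K^{-1/2})$, with a constant that depends only on $\mu$ and the
loss. It therefore suffices to bound the excess of $\mu\log\bar F$.

\paragraph{The lower bound in \eqref{eq:cvx1}.}
Let $\omega=\omega_{n-1}(c)$, $\omega'=\omega_{n-1}(c')\le\omega$ and $\beta=\mu\omega/2<\frac12$, so
that $c'=c(1-2\beta)$. Take $\nu_0,\nu_1,M_0,M_1$ from Lemma~\ref{lem:approx}(a) for degree $n-1$ and
parameter $c'$. Let $\cC=[-1,1]$. There are four possible samples, with losses
$\frac{1+\theta}2$, $\frac{1-\theta}2$, $1$ and $0$. A device with parameters $\sigma\in\{\pm1\}$ and
$x\in[0,1]$ gives them the probabilities
\[
\beta(1+\sigma),\qquad\beta(1-\sigma),\qquad(1-2\beta)x,\qquad(1-2\beta)(1-x).
\]
Its risk is $\beta+\beta\sigma\theta+(1-2\beta)x$. Draw a uniform hidden sign $s$. Each device draws a
uniform $\sigma$, and then $x\sim\nu_1$ if $\sigma=s$ and $x\sim\nu_0$ otherwise.

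The probability of a local dataset is a polynomial of total degree at most $n$ in $(\sigma,x)$.
Consider a monomial $\sigma^kx^l$. If $k$ is even, its expectation does not depend on $s$. If $k$ is
odd, then $l\le n-1$ and its expectation is zero. So the data are independent of $s$. On the other
hand,
\[
\bar F(\theta)=\tfrac12e^{c\beta}\big(M_1e^{\omega s\theta/2}+M_0e^{-\omega s\theta/2}\big)
=e^{c\beta}\sqrt{M_0M_1}\,\cosh\frac{\omega'+\omega s\theta}2 .
\]
The argument of $\cosh$ vanishes at $\theta=-s\omega'/\omega\in\cC$. The excess at $\hat\theta$ is
thus $\mu\log\cosh\frac{\omega'+\omega s\hat\theta}2$. By convexity of $\log\cosh$, its average over
$s$ is at least $\mu\log\cosh(\omega'/2)$.

\paragraph{The second lower bound.}
Let $A=\lceil c\rceil$, let $\cC$ be the simplex in $\mathbb R^A$ with vertices $\bm e_j$, and let
$\ell(\bt,\bm\xi)=\langle\bt,\bm\xi\rangle$ for $\bm\xi\in\{0,1\}^A$. Take $\nu_0,\nu_1$ for degree $n$
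and parameter $c$. Draw a uniform hidden index $j^*$. Each device draws a uniform $j\in[A]$, and then
$x\sim\nu_1$ if $j=j^*$ and $x\sim\nu_0$ otherwise. Its samples equal $\bm1-\bm e_j$ with probability
$x$ and $\bm0$ otherwise, so its risk is $x(1-\theta_j)$. The moments of $\nu_0$ and $\nu_1$ agree up
to order $n$. Hence the data are independent of $j^*$, and $\E\hat\theta_{j^*}=1/A$. Since $M_0\ge1$,
\[
\bar F(\bm e_{j^*})\le M_0,\qquad\bar F(\bt)\ge A^{-1}e^{-c\theta_{j^*}}M_1 .
\]
The expected excess is at least $\mu\omega_n-\mu\log A-1/A\ge\mu\omega_n-\mu\log(2ec)$.\qed

\subsection{Proofs of Corollaries~\ref{cor:phase} and~\ref{cor:pooled}}\label{app:cor}
Let $2\mu n\to a$. Theorem~\ref{thm:exact} and Lemma~\ref{lem:approx}(c) give $\cE\to\delta(a)$.
Theorem~\ref{thm:cvx} gives $\cE-\mu\log(2e/\mu)\le\cE^{\rm cvx}\le\cE$, so $\cE^{\rm cvx}$ has the
same limit. Integrating $-\delta'(a)\ge\sqrt{1-a}$ gives $\delta(a)\ge\frac23(1-a)^{3/2}$ for $a\le1$.

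Let $a>1$. Debye's formula states that
$\mathsf J_N(N/\cosh s)\sim e^{-N(s-\tanh s)}/\sqrt{2\pi N\tanh s}$ for fixed $s>0$
\citep[Section 8.4]{watson}. Fix $a'>a$, and let $c_N$ be any sequence with $2N/c_N\to a$. By
monotonicity and Lemma~\ref{lem:approx}(b), for large $N$,
\[
\omega_{N-1}(c_N)\ge\omega_{N-1}(2N/a')\ge2\mathsf J_N(N/a')=e^{-NI(a')+o(N)} .
\]
Letting $a'\downarrow a$ and using the upper bound in Lemma~\ref{lem:approx}(b), we get
$\omega_{N-1}(c_N)=e^{-NI(a)+o(N)}$. This applies to $\omega_n(c)$ and $\omega_{n-1}(c)$, and then to
$\omega_{n-1}(c')$ because $c-c'\to0$. Theorems~\ref{thm:exact} and~\ref{thm:cvx} give the two
exponents.

Let $a=1$, and put $t=\mu^{1/3}(n-\frac1{2\mu})$, so that $2\mu n-1=2t\mu^{2/3}$. If $t\to-\infty$,
then $\omega_n\ge c\,\delta(2\mu n)\ge\frac23|2t|^{3/2}\to\infty$. If $t\to+\infty$, the expansion
$I(1+y)\sim\frac13(2y)^{3/2}$ gives $nI(2\mu n)\to\infty$, so $\omega_n\le\omega_{n-1}\to0$. This
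proves Corollary~\ref{cor:phase}.

Now fix $c$. We have $NI(2N/c)=N\log N+\mathcal O(N)$, and $\mathsf J_N(b)\sim(b/2)^N/N!$ for fixed
$b$. Lemma~\ref{lem:approx}(b) gives $\omega_n(c)=n^{-(1+o(1))n}$. The same holds for $\omega_{n-1}(c)$,
and for $\omega_{n-1}(c')$ because eventually $c/2\le c'\le c$. This gives the two floors, which we
can write as $n^{-(1+o(1))n/(2\alpha)}$.

If $n\ge(\alpha+\epsilon)\log K/\log\log K$, this expression is eventually at most $1/\sqrt{Kn}$, and
Theorems~\ref{thm:exact} and~\ref{thm:alg} give the upper bound. For the lower bound, $\cE_K$ is
non-increasing in $n$, so we may take $n=\lfloor(\alpha-\epsilon)\log K/\log\log K\rfloor$. The
expression is then at least $K^{-1/2+\epsilon-o(1)}$. Use the loss $\ell_2$ in the general case and
the four-sample loss of Appendix~\ref{app:cvx} in the convex case. Neither depends on $n$, and their
lower bounds hold up to $\mathcal O(K^{-1/2})$.\qed

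\subsection{Proofs of Proposition~\ref{prop:plug} and of the bound on the network size}
\label{app:props}
Let $\cC=[0,1]$ and $\epsilon=\frac12\tanh\frac c{4B}$. Let
$\ell(\theta,\xi)=(1-\theta)(\frac12+\epsilon)+\theta\xi$, where $\xi$ is a fair bit at every device.
Then $R(\theta)=\max_if_i(\theta)=\frac12+(1-\theta)\epsilon$. The expected direction of DR-DSGD is the
derivative of
\[
\E\exp\Big(\frac cB\sum_j\ell(\theta,\xi_j)\Big)=e^{cR(\theta)}\cosh^B\frac{c\theta}{2B}.
\]
The logarithmic derivative of this function is $-c\epsilon+\frac c2\tanh\frac{c\theta}{2B}$. It is
strictly increasing and vanishes at $\theta=\frac12$, where the excess risk is $\epsilon/2$. By the
uniform law of large numbers, the plug-in objective converges uniformly to the displayed function,
almost surely. Its minimizers therefore converge to $\frac12$. This proves
Proposition~\ref{prop:plug}.

For the claim in Section~\ref{sec:num}, use $\ell_2$ and put $\epsilon=1/(4a)$. Let all coordinates
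at all devices be fair bits, except that a uniformly chosen coordinate $j$ at a uniformly chosen
device has mean $\frac12+\epsilon$. Given $j$, the $\chi^2$-divergence of the data from the all-fair
law is $((1+4\epsilon^2)^n-1)/K\le\frac1{16}$. The total variation distance is thus at most
$\frac18$, and any estimator falls in $[j-1,j]$ with probability at least $\frac38$. Its excess risk is
then at least $\epsilon-\mu\log K\ge\epsilon-4\mu n\epsilon^2-\mu\log17\ge\frac1{8a}-3\mu$.\qed

\subsection{Proof of Theorem~\ref{thm:rules}}\label{app:rules}
\paragraph{Upper bounds.}
Both rules have $\E\bm u_i=p(f_i)\nabla f_i$, where $p\ge0$, $p(x)>0$ for $x>0$, and
\begin{align}\label{eq:growth}
p(y)\le e^{\omega-c(x-y)}p(x)\qquad(0\le y\le x\le1).
\end{align}
For Algorithm~\ref{alg}, this holds with $c=1/\mu$ and $\omega=\omega_{B-1}$. For the product rule,
$p(x)=x^{B-1}$, and it holds with $c=B-1$ and $\omega=0$.

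Let $\bt$ be a rest point and let $\bt^\circ$ minimize $\max_if_i$, with value $v$. Suppose that
$x=\max_if_i(\bt)=v+\epsilon$ with $\epsilon>0$. By convexity,
\[
0\le\sum_ip(f_i(\bt))\langle\nabla f_i(\bt),\bt^\circ-\bt\rangle\le\sum_ip(f_i(\bt))\,(v-f_i(\bt)).
\]
A worst device contributes $-\epsilon p(x)$ to the last sum. By \eqref{eq:growth}, every other device
contributes at most $p(x)e^{\omega-c\epsilon}\max_{s\ge0}se^{-cs}=p(x)e^{\omega-c\epsilon}/(ec)$. Hence
$c\epsilon\,e^{c\epsilon}\le e^\omega(K-1)/e=\Lambda e^{\Lambda+\omega}$, which implies
$c\epsilon\le\Lambda+\omega$. If $2\mu B=1+B^{-1/2}$, then $BI(2\mu B)\to\infty$, and
$\omega_{B-1}\to0$ by Lemma~\ref{lem:approx}(b).

\paragraph{Lower bounds in (a) and (b).}
Take any $\epsilon>\Gamma_K(h)$, and put $s=\epsilon/\Lambda$ and $\Delta=\epsilon+s=(\Lambda+1)s$. We
must show that $2Bs+3\Delta\ge1$, and that $Bs+3\Delta\ge1$ when $h\ge0$. We may assume $3\Delta<1$.

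Let $\cC=[0,1]$. A device with level $x\in[\Delta,1-\Delta]$ and slope $g\in[-\Delta,\Delta]$ has
losses $z+g\theta$, where $z\in\{\Delta,1-\Delta\}$ has mean $x$. At $\theta=0$ its expected direction
is $g\,q(x)$, where
\[
q(x)=\sum_{k=0}^Bb_kt^k(1-t)^{B-k},\qquad t=\frac{x-\Delta}{1-2\Delta}.
\]
The coefficients $b_k$ depend only on $h$ and $\Delta$, and they are nonnegative if $h$ is.

First give every device level $x$ and slope $-\epsilon$. The point $0$ has gap $\epsilon$, so it is
not a rest point. Hence $q(x)>0$. Next give one device level $y+\Delta$ and slope $-\epsilon$, and give
the others level $y$ and slope $s$. All risks equal $y+s$ at $\theta=1$, so the point $0$ again has gap
at least $\epsilon$ and is not a rest point. Hence $\epsilon q(y+\Delta)>(K-1)s\,q(y)$, that is,
\begin{align}\label{eq:step}
q(y+\Delta)>e^{\Delta/s}q(y)\qquad(\Delta\le y\le1-2\Delta).
\end{align}
By \eqref{eq:range}, the maximum of $|q(x)|e^{-x/s}$ over $x\ge\Delta$ is attained at some
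$y\le\Delta+2Bs$. By \eqref{eq:step}, this $y$ exceeds $1-2\Delta$. So $2Bs+3\Delta>1$.

If $h\ge0$, keeping only the term $k=B$ gives
$q(1-2\Delta)\ge\big(\frac{1-3\Delta}{1-2\Delta}\big)^Bq(1-\Delta)$. Together with \eqref{eq:step}, this
yields $\Delta/s<B\log\frac{1-2\Delta}{1-3\Delta}\le\frac{B\Delta}{1-3\Delta}$. So $Bs+3\Delta>1$.

\paragraph{Part (c).}
If $\mu\le1/(4\sqrt{\Lambda B})$, the instance of Proposition~\ref{prop:plug} has gap at least
$\frac14\tanh\sqrt{\Lambda/B}$. Otherwise, let $s=\min\{\mu,1/(1+\Lambda)\}$. On $\cC=[0,1]$, give one
device the deterministic loss $s+\Lambda s(1-\theta)$, and give the others the loss $s\theta$. Since
$\Lambda e^{(\Lambda+1)s/\mu}\le K-1$, the point $0$ is a rest point of DR-DSGD. Its gap is
\[
\Lambda s\ge\min\Big\{\frac14\sqrt{\frac\Lambda B},\ \frac\Lambda{1+\Lambda}\Big\}
\ge\frac14\tanh\sqrt{\frac\Lambda B},
\]
because $\Lambda>\frac14$ implies $\Lambda/(1+\Lambda)\ge\frac14\min\{1,\sqrt\Lambda\}$.\qed

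\end{document}
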